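# Generic complete learning with finitely many states and a slowly moving stock

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian decision maker (DM) observes signals whose distribution depends on an unknown state of nature and on a stock built up by her past actions. States and signals are finite in number, the stock has any finite dimension, primitives are smooth, and the choice of action is strictly concave and interior. Such problems can have *traps*: steady states at which the stock cannot discriminate among the states that the DM still considers possible. We show that, under a regularity condition, every trap repels when the stock turns over slowly. For a given discount factor and every sufficiently low turnover rate, the optimal policy learns the true state almost surely and exponentially fast. This holds from every full-support prior and every initial stock, except for finitely many starting points that are themselves traps. Regularity is generic when the action can move the stock in every direction and payoffs vary with the signal. The learning result also covers regular continuously differentiable rules that are not optimal.

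**Keywords:** Bayesian learning, learning-by-experimentation, confounded learning, stock variables, random matrix products

**JEL:** C11, C61, D83

## 1 Introduction

Much of what economic agents observe is generated by stocks that they have accumulated and can change only gradually. Some cases in point are:

- The breakdowns that a firm records depend on the mix of technologies in its equipment, of which it replaces a small part each year.
- A seller's demand depends on the goodwill that past advertising has built in several markets.
- A consumer's cravings depend on her habits in several goods.
- Public evidence about a treatment depends on how widely it is used, and practitioners seldom revise their practice.

Bose, Magdalinos and Makris (2021), henceforth BMM, ask whether an agent in such a position discovers how the stock affects her data. They show that she does when there are two states of nature, the stock is scalar, and a threshold rule pushes the stock away from the one level at which both states predict the same data.

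This leaves open what happens when optimization draws the stock *towards* an uninformative level. Without a stock, that is the classical source of incomplete learning. Beliefs converge with positive probability to a point at which the optimal action confounds the remaining states (McLennan (1984)).

We show that a slowly moving stock generically removes this failure, for any finite number of states and in any dimension. The setting is a smooth discounted problem with finitely many signals and an interior, strictly concave choice of action. A fraction $\varepsilon$ of the stock is renewed in each period. Confounding steady states, which we call traps, still exist, and they survive perturbations of the model. Nevertheless, if the problem is regular and $\varepsilon$ is below a positive bound, an optimizing DM converges to a trap with probability zero unless she starts there. She learns the truth at an exponential rate. Regularity is generic if her action can move the stock in every direction and her payoff varies with the signal.

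One expects slowness to make failure *unlikely* from an informative initial stock, because the DM collects many observations before the stock has moved. Our result is of a different kind. The probability of failure is exactly zero at a fixed $\varepsilon>0$, even from starting points arbitrarily close to a trap. The reason is that the stock lags behind beliefs, so it is still informative when beliefs pass through their confounding value. Beliefs overshoot, and the resulting oscillations grow at a rate of at least order $\varepsilon^{2/3}$. The pull of the stock towards its steady state is only of order $\varepsilon$.

Three difficulties arise at this level of generality.

1. The DM values information, so her dynamic program is not concave. We prove that her policy is nonetheless continuously differentiable, up to the boundary of the belief simplex, when $\varepsilon$ is small.
2. A multidimensional stock can approach a trap along directions that produce no information to first order. We handle these by changing coordinates to the informativeness of the stock and its time derivatives.
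3. States that the data are already rejecting continue to influence the stock. We show that their influence cannot offset the instability.

Section 2 reviews earlier work. Sections 3 and 4 present the model and the optimal policy. Section 5 introduces traps and regularity, and Section 6 contains the learning theorems. Proofs are in the Appendices.

## 2 Related Literature

The literature on learning-by-experimentation has identified two ways in which an optimizing agent can fail to learn. In Rothschild (1974) and Brezzi and Lai (2000), she abandons an arm for good. In McLennan (1984), actions are continuous and converge to an interior confounding action; see also Easley and Kiefer (1988) and Harrison, Keskin and Zeevi (2012). Loertscher and McLennan (2013) study multidimensional traps and the smoothness of the associated dynamic programs. Smith and Sørensen (2000) find locally stable confounding outcomes in social learning. Our results concern the second kind of failure. They do not cover a safe arm, where the action is locally unresponsive to beliefs.

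The general positive results of Aghion, Bolton, Harris and Jullien (1991) rely on the absence of noise or of discounting. Recently, Kaji, Kandori and Yamamoto (2026a, 2026b) have shown that incomplete learning is generic in Gaussian regression, both for smooth rules and for optimal discounted policies. Their model has a continuum of states and no stock. We retain noise, discounting and confounding steady states, and obtain generic complete learning with finitely many states and a slow stock. Smoothness of optimal policies in concave programs is due to Santos (1991). Here it comes from slowness instead.

Our methods draw on two other fields. From the theory of random matrices we use the positivity criterion of Furstenberg (1963) and Ledrappier (1986), an argument of Furstenberg and Kifer (1983), and the observation on unipotent matrices in Furstenberg (1976). The exponent $2/3$ is familiar from two-dimensional problems: see Derrida and Gardner (1984) and Sadel and Schulz-Baldes (2007) on the Anderson model, and Pinsky and Wihstutz (1988) on nilpotent stochastic systems. From control theory we borrow observability, the idea that it is generic (Aeyels (1981)), and the rescaling used for high-gain observers (Gauthier, Hammouri and Othman (1992)).

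The question we address is that of BMM. Fryer and Harms (2018) also let information depend on past experimentation, but focus on index policies. We keep BMM's timing, their Markovian stock, and their assumption that the state affects payoffs only through signals. We also follow them in deriving an exponential rate from a lower bound on a sample mean that need not converge. We replace their binary action by a continuous one and derive behaviour from optimization, without keeping the stock away from uninformative levels. Neither model contains the other.

## 3 Model

The state of nature $\theta$ belongs to a finite set $\Theta$, and signals belong to a finite set $X$. Both sets have at least two elements. The stock lies in $H\subset\mathbb R^k$ and the action in a subset $D$ of a Euclidean space. The sets $H$ and $D$ are compact and convex, with nonempty interiors. The primitives $q,g,r,c$ below are infinitely differentiable on neighbourhoods of their domains.

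In period $t\ge1$ the DM observes a signal $x_t$, whose distribution given the past is

$$\mathbb P_\theta(x_t=x\mid x_1,\dots,x_{t-1})=q_\theta(x|h_t)>0. \tag{3.1}$$

Her belief lies in the simplex $\Delta$ over $\Theta$, whose vertices we denote by $e_\theta$. Starting from a full-support prior $\mu_0$, she updates by

$$\mu_t(\theta)=\frac{\mu_{t-1}(\theta)\,q_\theta(x_t|h_t)}{\sum_\sigma\mu_{t-1}(\sigma)\,q_\sigma(x_t|h_t)}. \tag{3.2}$$

She then chooses $d_t\in D$, and the stock becomes

$$h_{t+1}=(1-\varepsilon)h_t+\varepsilon g(h_t,d_t),\qquad g:H\times D\to\operatorname{int}H. \tag{3.3}$$

The parameter $\varepsilon\in(0,1]$ is the turnover rate. In the first example of the Introduction, $h$ describes the firm's average machine, a fraction $\varepsilon$ of machines is replaced, and $g(h,d)=d$ describes the new ones.

The DM maximizes

$$\mathbb E\sum_{t\ge1}\delta^{t-1}\big[r(x_t,h_t)-\varepsilon c(h_t,d_t)\big],\qquad \delta\in(0,1), \tag{3.4}$$

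where $c$ is the cost per unit of stock renewed. Payoffs carry no information beyond the signal. Define

$$v_\theta(h)=\sum_xq_\theta(x|h)r(x,h),\qquad w_\theta(h,d)=\frac{\delta}{1-\delta}\nabla v_\theta(h)\cdot\big(g(h,d)-h\big)-c(h,d).$$

Thus $w_\theta$ is the net present value in state $\theta$ of a small permanent change in the stock, per unit renewed.

**Assumption A.** Each $w_\theta(h,\cdot)$ has a negative definite Hessian on $D$. For every $(\mu,h)\in\Delta\times H$, the maximizer $d^*(\mu,h)$ of $\sum_\theta\mu(\theta)w_\theta(h,\cdot)$ lies in the interior of $D$.

The assumption holds, for instance, if $g$ is affine in $d$, and $c$ is strongly convex in $d$ and steep enough near the boundary of $D$. It requires no concavity in the stock.

## 4 Optimal Experimentation

The action $d^*$ ignores the value of information. Our first result, proved in Appendix A, shows that it approximates both the optimal action and the response of the optimal action to beliefs and to the stock.

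**Theorem 1.** *Under Assumption A, for all sufficiently small $\varepsilon$ the optimal action in every period is unique and equals $d^\varepsilon(\mu_t,h_t)$, where $d^\varepsilon$ is continuously differentiable on $\Delta\times H$. Moreover, $d^\varepsilon\to d^*$ in $C^1(\Delta\times H)$ as $\varepsilon\to0$.*

Differentiability on the boundary of $\Delta$ will matter, because the DM may rule out some states while remaining unsure about others.

**Example.** Let $\Theta=\{-1,1\}$, $X=\{0,1\}$ and $q_\theta(1|h)=\frac12+\theta h$. Let $H=[-\frac13,\frac13]$, $D=[-\frac14,\frac14]$, $g=d$, $r=x$ and $c=\gamma d^2/2$. Suppose that $\alpha:=\delta/[\gamma(1-\delta)]\in(0,\frac14)$. Then $d^*=\alpha\bar\theta$, where $\bar\theta$ is the posterior mean of $\theta$. At $\bar\theta=h=0$ nothing is learned and the stock stays put.

If the rule $d^*$ is followed with $\varepsilon=1$, Bayes' rule gives

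$$\bar\theta_{t+1}=\bar\theta_t\,\frac{1\pm2\alpha}{1\pm2\alpha\bar\theta_t^2},$$

with the sign determined by the signal. The posterior mean never changes sign, so a DM who leans the wrong way never learns the truth. This is McLennan's argument.

## 5 Learning

The analysis of learning uses optimality only through Theorem 1, so we now allow more general behaviour. A *rule* is a $C^1$ map $F:\Delta\times H\to\mathbb R^k$ with $h+F(\mu,h)\in H$. Following it at turnover rate $\varepsilon$ means that

$$h_{t+1}=h_t+\varepsilon F(\mu_t,h_t). \tag{5.1}$$

By Theorem 1, the optimal policy is a rule that converges in $C^1$ to

$$F^*(\mu,h)=g(h,d^*(\mu,h))-h. \tag{5.2}$$

Equation (5.1) also describes a population that observes public signals and in which a fraction $\varepsilon$ of agents revise their choices each period. In that case $h$ is the average choice and $h+F(\mu,h)$ is the average choice of those who revise.

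For $S\subseteq\Theta$ with $|S|\ge2$, let

$$H_S=\{h\in H:\ q_\theta(\cdot|h)\text{ is the same for all }\theta\in S\}.$$

A *trap* of $F$ is a pair $(\mu,h)$ such that $S=\operatorname{supp}\mu$ has at least two elements, $h\in H_S$ and $F(\mu,h)=0$. Neither beliefs nor the stock move at a trap.

At a trap, write $A=\partial_hF$ and $B=\partial_\mu F$. Let $T_S$ be the space of vectors in $\mathbb R^\Theta$ that vanish outside $S$ and sum to zero. The displacements of the stock that are uninformative to first order form the subspace

$$N=\{y\in\mathbb R^k:\ \text{for each }x,\ \nabla q_\theta(x|h)\cdot y\text{ is the same for all }\theta\in S\}.$$

We call a rule *regular* if it satisfies the following.

**Assumption B.**

(a) If $|S|\ge2$, $\operatorname{supp}\mu\subseteq S$, and a solution of $\dot h=F(\mu,h)$ lies in $H_S$ at all times $s\geq0$, then the solution is constant and $\operatorname{supp}\mu=S$.

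In addition, at every trap $(\mu,h)$, with support $S$:

(b) If $\nu\in T_S$ and a solution of $\dot y=Ay+B\nu$ lies in $N$ at all times $s\geq0$, then $\nu=0$ and $y\equiv0$.

(c) $B\nu\notin N$ for every nonzero $\nu\in T_S$.

(d) The distributions $q_\theta(\cdot|h)$, $\theta\notin S$, are pairwise distinct, and $B(e_\theta-\mu)\ne0$ for every $\theta\notin S$.

Part (a) says that a stock which moves under frozen beliefs cannot remain exactly uninformative. It also says that at a trap, the states outside the support predict different data from those inside. Part (b) is a first-order version of (a), known in control theory as observability. Part (c) says that a change in beliefs moves the stock in an informative direction. Part (d) excludes coincidences among the rejected states.

Regularity does not exclude traps. The rule $F^*=\alpha\bar\theta-h$ of the Example is regular and has one. For a $k$-dimensional version, take $q_\theta(1|h)=\frac12+\beta_\theta\cdot h$, where $k+1$ vectors $\beta_\theta$ contain the origin in the interior of their convex hull. There is then a trap that confounds all $k+1$ states. By the implicit function theorem, it survives all small smooth perturbations.

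To state that regularity is generic, we perturb the primitives to

$$q_\theta(x|h)+a_\theta(x)\qquad\text{and}\qquad g(h,d)+\phi(h). \tag{5.3}$$

Here $\sum_xa_\theta(x)=0$ for each $\theta$, and $\phi:\mathbb R^k\to\mathbb R^k$ is a polynomial map of degree at most $|\Theta|+k$. Small perturbations preserve the assumptions of Section 3.

**Proposition 1.** *Suppose that Assumption A holds, that $\partial_dg$ has rank $k$ everywhere, and that $r(\cdot,h)$ is nonconstant for every $h$. Then for Lebesgue-almost every small $a$, and for almost every small $\phi$ given $a$, the rule $F^*$ of the perturbed problem is regular.*

The proof is in Appendix C.

## 6 Asymptotic Learning

Beliefs converge because they form a martingale. Under regularity and for small $\varepsilon$, we will see that they can converge to something other than the truth only if $(\mu_t,h_t)$ converges to a trap. The task is therefore to show that traps repel.

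In the Example, linearizing (3.2) and (5.1) at the trap and eliminating beliefs gives

$$h_{t+1}-h_t=(1-\varepsilon)(h_t-h_{t-1})\pm2\alpha\varepsilon h_t .$$

Signals thus act on the *velocity* of the stock. Apart from the damping factor $1-\varepsilon$, this is the recursion of the Anderson model at a band edge, whose solutions grow at a rate of order $\varepsilon^{2/3}$.

In higher dimensions the analogous approximation leaves the directions in $N$ frozen, so it cannot establish repulsion. We instead track the informativeness of the stock and its successive time derivatives, scaling the $j$-th derivative by $\varepsilon^{j/3}$. This puts the linearized dynamics in the form covered by the next result, with $\tau=\varepsilon^{2/3}$.

**Proposition 2.** *Let $p$ be a strictly positive probability vector on $X$, and let $Q$ and $R_x$, $x\in X$, be real square matrices of the same size such that:*

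*(a) $Q$ is nilpotent and $R_x^2=0$ for every $x$;*

*(b) no nonzero vector is annihilated by $Q$ and by every $R_x$.*

*Then there are $\lambda>0$ and a smooth function $\Psi$ of nonzero vectors, with $\Psi(Y)-\log|Y|$ bounded, such that*

$$\sum_x\tilde p(x)\,\Psi\big((I+\sqrt\tau\,\tilde R_x)(I+\tau\tilde Q)Y\big)\ \ge\ \Psi(Y)+\lambda\tau\qquad\text{for all }Y\ne0, \tag{6.1}$$

*whenever $\tau>0$ is sufficiently small, $\tilde p$ is a probability vector, $(\tilde p,\tilde Q,\tilde R)$ is sufficiently close to $(p,Q,R)$, and $\sum_x\tilde p(x)\tilde R_x=0$.*

The important feature of (6.1) is that it holds in *every* direction $Y$. This leads to our main result.

**Theorem 2.** *Let $F$ be a regular rule. There are $\bar\varepsilon,\rho>0$ such that the following holds whenever $0<\varepsilon<\bar\varepsilon$ and the DM follows, at turnover rate $\varepsilon$, a rule $\tilde F$ with $\|\tilde F-F\|_{C^1}<\bar\varepsilon$.*

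*(i) The rule $\tilde F$ has finitely many traps.*

*(ii) For every $\theta\in\Theta$, every full-support prior $\mu_0$ and every $h_1\in H$ such that $(\mu_0,h_1)$ is not a trap of $\tilde F$,*

$$1-\mu_t(\theta)=O(e^{-\rho t})\qquad\mathbb P_\theta\text{-a.s.}$$

The Example shows that the restriction on $\varepsilon$ cannot be dropped from Theorem 2: the same regular rule fails to learn at $\varepsilon=1$. The theorem does not require the stock to converge.

**Theorem 3.** *Suppose that Assumption A holds and that $F^*$ is regular. There is $\rho>0$ such that, for all sufficiently small $\varepsilon$, the optimal policy satisfies $1-\mu_t(\theta)=O(e^{-\rho t})$, $\mathbb P_\theta$-a.s., in every state $\theta$. This is true for every full-support prior and initial stock, except for finitely many pairs $(\mu_0,h_1)$ that are traps of the optimal policy. Under the hypotheses of Proposition 1, the conclusion holds for almost every small perturbation (5.3), in the sense stated there.*

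*Proof.* By Theorem 1, the optimal rule $g(h,d^\varepsilon(\mu,h))-h$ converges to $F^*$ in $C^1$. Apply Theorem 2, and then Proposition 1. □

The bound on $\varepsilon$ depends on the primitives, including $\delta$, and we do not compute it. It does not depend on the prior or on the initial stock. Proposition 2 and Theorem 2 are proved in Appendix B.

## 7 Appendix A: Proof of Theorem 1

Write $f(h,d)=g(h,d)-h$. Summation by parts gives

$$\sum_{t\ge1}\delta^{t-1}v_\theta(h_t)=\frac{v_\theta(h_1)}{1-\delta}+\frac\delta{1-\delta}\sum_{t\ge1}\delta^{t-1}\big[v_\theta(h_{t+1})-v_\theta(h_t)\big].$$

After dropping a constant and dividing by $\varepsilon$, the DM's period payoff in state $\theta$ is therefore

$$w^\varepsilon_\theta(h,d)=\frac\delta{1-\delta}\int_0^1\nabla v_\theta(h+s\varepsilon f)\cdot f\,ds-c(h,d).$$

It converges to $w_\theta$, with all derivatives, as $\varepsilon\to0$.

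For weights $m\in\mathbb R^\Theta_+$, write $|m|=\sum_\theta m_\theta$. Let $G(m,h)$ be the supremum over plans of $\sum_\theta m_\theta\mathbb E_\theta\sum_t\delta^{t-1}w^\varepsilon_\theta(h_t,d_t)$, evaluated before the first signal with $h_1=h$. Define the operators

$$(\mathsf MG)(m,h)=\max_{d\in D}\Omega(m,h,d),\qquad \Omega=\sum_\theta m_\theta w^\varepsilon_\theta(h,d)+\delta G(m,h+\varepsilon f(h,d)),$$

$$(\mathsf SW)(m,h)=\sum_xW\big((m_\theta q_\theta(x|h))_\theta,\ h\big).$$

By the usual contraction argument, $G=\mathsf{SM}G$, and $G$ is the locally uniform limit of $G_n=(\mathsf{SM})^n0$. In particular, $G$ is continuous. The optimal actions at $(\mu_t,h_t)$ are the maximizers of $\Omega(\mu_t,h_t,\cdot)$.

### 7.1 Smoothness at full-support beliefs

For strictly positive $m$, use the coordinates $\zeta=(\ell,h)$, where $\ell_\theta=\log m_\theta$. Signal $x$ acts by

$$T_x(\ell,h)=\big((\ell_\theta+\log q_\theta(x|h))_\theta,\ h\big).$$

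Fix $b>1$ with $\delta b^4<1$. Give tangent vectors the norm $|\dot\ell|+M|\dot h|$, with $M$ so large that $\|\partial T_x\|\le\sqrt b$ everywhere. The higher derivatives of $T_x$ are bounded. Using the induced norms on multilinear forms, put

$$[W]_j=\sup_\zeta\ \|\partial^jW(\zeta)\|/|m|.$$

We claim that there is a constant $\Lambda$ with the following property. For every $L$, and all $\varepsilon$ below a bound depending on $L$, if $W$ is $C^4$ with $[W]_j\le L$ for $j\le4$, then $\mathsf{SM}W$ is $C^4$ and

$$[\mathsf{SM}W]_j\le\delta b^j[W]_j+\Lambda\Big(1+\sum_{i<j}[W]_i\Big),\qquad 0\le j\le4. \tag{7.1}$$

To see this, form $\Omega$ with $W$ in place of $G$. Every derivative of $W(\ell,h+\varepsilon f(h,d))$ that has order at most four and involves $d$ is $O(L\varepsilon|m|)$. By Assumption A, for small $\varepsilon$ the function $\Omega/|m|$ is thus uniformly strongly concave in $d$. Its maximizer $d(\zeta)$ is close to $d^*$, and hence interior. By the implicit function theorem, $d(\zeta)$ is $C^3$, with derivatives bounded independently of $L$ and $\varepsilon$.

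The envelope formula $\partial(\mathsf MW)=\partial_\zeta\Omega(\zeta,d(\zeta))$ shows that $\mathsf MW$ is $C^4$. It also shows that $\partial^j(\mathsf MW)$ differs from the partial derivative $\partial_\zeta^j\Omega$ only by terms in which $\Omega$ is differentiated at least once in $d$. These terms are $O(|m|)$, independently of $L$. For fixed $d$ and small $\varepsilon$, the map $(\ell,h)\mapsto(\ell,h+\varepsilon f)$ has derivative of norm at most $\sqrt b$. The chain rule and the identity $\sum_x\sum_\theta m_\theta q_\theta(x|h)=|m|$ now give (7.1).

Choose $L_0,\dots,L_4$ successively so that

$$L_j\ge\delta b^jL_j+\Lambda\Big(1+\sum_{i<j}L_i\Big).$$

For small $\varepsilon$, induction gives $[G_n]_j\le L_j$ for all $n$. By the Arzelà–Ascoli theorem, $G$ is $C^3$ in $\zeta$, with $[G]_j\le L_j$ for $j\le3$. Consequently the optimal action $d^\varepsilon$ is $C^2$ in $\zeta$, with derivatives bounded uniformly in $\varepsilon$.

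### 7.2 Smoothness up to the boundary

We use another consequence of the Arzelà–Ascoli theorem. If functions on $H$ converge uniformly, and their derivatives up to order $j$ are uniformly bounded and Lipschitz, then they converge in $C^j$.

Since $G$ is continuous, it follows that $\nabla_hG$ and $\nabla_h^2G$ exist and are continuous on all of $\mathbb R_+^\Theta\times H$. They are $O(|m|)$ uniformly in $\varepsilon$. Hence $\Omega$ is strictly concave in $d$ for every $m\neq0$, and $d^\varepsilon$ is single-valued, interior and continuous on $\Delta\times H$.

Let $J_\theta(m,h)$ be the payoff in state $\theta$ from following $d^\varepsilon$ with initial weights $m\ne0$. It is continuous, being a discounted sum of bounded continuous functions. For positive $m$, with $d_x=d^\varepsilon(T_x\zeta)$, it satisfies

$$J_\theta(\zeta)=\sum_xq_\theta(x|h)\Big[w^\varepsilon_\theta(h,d_x)+\delta J_\theta\big(T_x\zeta+(0,\varepsilon f(h,d_x))\big)\Big].$$

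For small $\varepsilon$, the map inside $J_\theta$ has first derivative of norm at most $b$ and a bounded second derivative. Iterating this equation from zero therefore gives an estimate of the form (7.1), for $j\le2$ and without the weight $|m|$. So the first derivative of $J_\theta$ in $\zeta$ is bounded and Lipschitz, uniformly in $\varepsilon$. As above, $\nabla_hJ_\theta$ is then continuous at all $m\ne0$.

The vector $(J_\theta)_\theta$ is a subgradient of the convex function $G(\cdot,h)$. Thus, for positive $m$,

$$\partial_{m_\theta}G=J_\theta\qquad\text{and}\qquad\partial_{m_\theta}\nabla_hG=\nabla_hJ_\theta .$$

All first derivatives of $\nabla_hG$ in $(m,h)$ therefore extend continuously to the boundary. Hence $\nabla_hG$ is $C^1$ on $\Delta\times H$, with norm bounded uniformly in $\varepsilon$.

Finally, $d^\varepsilon$ solves

$$\sum_\theta\mu(\theta)\,\partial_dw^\varepsilon_\theta(h,d)+\varepsilon\delta\,(\partial_df)^\top\nabla_hG(\mu,h+\varepsilon f)=0 .$$

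The left side converges in $C^1$ to $\sum_\theta\mu(\theta)\partial_dw_\theta$, whose derivative in $d$ is nonsingular. The implicit function theorem completes the proof. ■

## 8 Appendix B: Proofs of Proposition 2 and Theorem 2

### 8.1 Random matrix products

Let $\Phi^{(1)},\Phi^{(2)},\dots$ be independent copies of an invertible random matrix $\Phi$ with $\mathbb E\log^+\|\Phi^{\pm1}\|<\infty$, and put $\Pi_n=\Phi^{(n)}\cdots\Phi^{(1)}$. Call a subspace $L$ *invariant* if $\Phi L=L$ a.s. Its *top exponent* is the constant a.s. limit of $n^{-1}\log\|\Pi_n|_L\|$, which is also the limit of the expectations. We use the following published result.

**Furstenberg's criterion** (Furstenberg (1963); in this form, Ledrappier (1986)). *Let $L\ne\{0\}$ be invariant, with $\det(\Phi|_L)=1$ a.s. If the top exponent of $L$ is not positive, then some probability measure on the projective space of $L$ is preserved by almost every realization of $\Phi$.*

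The next lemma is essentially in Furstenberg and Kifer (1983).

**Lemma 1.** *If every nonzero invariant subspace has a positive top exponent, there is $n$ such that $\mathbb E\log|\Pi_nY|\ge1$ for all unit vectors $Y$.*

*Proof.* Suppose instead that for each $n$ some unit vector $Y_n$ has $\mathbb E\log|\Pi_nY_n|<1$. The function $\varphi(Y)=\mathbb E\log(|\Phi Y|/|Y|)$ is continuous on projective space. Average the laws of the directions of $\Pi_jY_n$ over $0\le j<n$. The integral of $\varphi$ against this average is below $1/n$. Any limit point is thus a stationary measure with $\int\varphi\le0$.

An extreme point of the set of stationary measures that minimizes $\int\varphi$ is an ergodic stationary measure $\pi$ with $\int\varphi\,d\pi\le0$. The span $L$ of its support is invariant. By Birkhoff's theorem, $\lim n^{-1}\log|\Pi_nY|\le0$ a.s. for $\pi$-almost every direction $Y$. Such directions include a basis of $L$. So the top exponent of $L$ is not positive, a contradiction. ■

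**Proof of Proposition 2.** Let $W_x$, $x\in X$, be independent Brownian motions, and let $\Phi_s$ solve

$$d\Phi_s=Q\Phi_s\,ds+\sum_x\sqrt{p(x)}\,R_x\Phi_s\,dW_x(s),\qquad\Phi_0=I. \tag{8.1}$$

Since $R_x^2=0$, the Itô and Stratonovich forms coincide. Both $\Phi_s$ and $\Phi_s^{-1}$ have moments of all orders, bounded on bounded time intervals. For integer $n$, $\Phi_n$ is a product of $n$ independent copies of $\Phi_1$.

By the support theorem of Stroock and Varadhan (1972), the support of the law of $\Phi_1$ contains the time-one solution of (8.1) whenever the $W_x$ are replaced by piecewise linear paths. It thus contains $e^Q$, and also

$$\lim_{\eta\downarrow0}e^{R_x+\eta Q}e^{(1-\eta)Q}=e^{R_x}e^Q .$$

Any subspace, or measure on projective space, that is preserved by almost every $\Phi_1$ is therefore preserved by $e^Q$ and by each $e^{R_x}$.

Let $L\ne\{0\}$ be invariant. A nilpotent matrix is a polynomial in its exponential, so $Q$ and the $R_x$ preserve $L$. Their restrictions to $L$ are nilpotent and hence traceless. By Liouville's formula, $\det(\Phi_1|_L)=1$.

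Suppose that the top exponent of $L$ is not positive. Furstenberg's criterion then gives a measure $\pi$ preserved by $e^Q$ and by each $e^{R_x}$. For any $Y\neq0$, the direction of $e^{nQ}Y$ converges to that of $Q^jY$, where $j$ is the largest integer with $Q^jY\ne0$. This limit lies in $\ker Q$. By Poincaré recurrence, $\pi$ is concentrated on directions in $\ker Q$. The same holds for each $\ker R_x$, contradicting (b).

Lemma 1 now gives $n$ with $\mathbb E\log|\Phi_nY|\ge\log|Y|+1$ for all $Y\ne0$. Define

$$\Psi(Y)=\frac1n\int_0^n\mathbb E\log|\Phi_sY|\,ds.$$

The moment bounds allow differentiation under the expectation, so $\Psi$ is smooth. The difference $\Psi(Y)-\log|Y|$ is homogeneous of degree zero, and hence bounded. By the Markov property,

$$\mathbb E\Psi(\Phi_uY)-\Psi(Y)=\frac1n\Big(\int_n^{n+u}-\int_0^u\Big)\mathbb E\log|\Phi_sY|\,ds .$$

Dividing by $u$, letting $u\downarrow0$ and using Itô's formula gives

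$$\nabla\Psi(Y)\cdot QY+\frac12\sum_xp(x)\,\nabla^2\Psi(Y)[R_xY,R_xY]\ \ge\ \frac1n. \tag{8.2}$$

By homogeneity, it suffices to prove (6.1) for $|Y|=1$. The argument of $\Psi$ on its left side is

$$Y+\sqrt\tau\,\tilde R_xY+\tau\tilde QY+O(\tau^{3/2}).$$

In the Taylor expansion of $\Psi$, the term of order $\sqrt\tau$ averages to zero. The coefficient of $\tau$ is the left side of (8.2), with $(\tilde p,\tilde Q,\tilde R)$ in place of $(p,Q,R)$. The remainder is $O(\tau^{3/2})$ uniformly. So (6.1) holds with $\lambda=1/(2n)$. ■

### 8.2 Where learning can stop

From now on $F$ is regular. "For small perturbations" means for all $\varepsilon>0$ and rules $\tilde F$ with $\varepsilon+\|\tilde F-F\|_{C^1}$ small enough. We use the standard fact that, as this quantity tends to zero, the iterates of $h\mapsto h+\varepsilon\tilde F(\mu,h)$ approximate the solutions of $\dot h=F(\mu,h)$. The approximation is uniform over starting points and over bounded intervals of the time $s=\varepsilon t$.

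For $|S|\ge2$, call $(\mu,h)$ *$S$-silent* if $\operatorname{supp}\mu\subseteq S$ and these iterates, including $h$ itself, all lie in $H_S$. Every trap of $\tilde F$ with support $S$ is $S$-silent.

**Lemma 2.** *As $(\varepsilon,\tilde F)\to(0,F)$, every limit point of $S$-silent points is a trap of $F$ with support $S$. For small perturbations there are finitely many $S$-silent points, and each is a trap of $\tilde F$ with support $S$.*

*Proof.* The solution of $\dot h=F(\mu,h)$ from a limit point stays in the closed set $H_S$. The first statement thus follows from Assumption B(a). By compactness, for small perturbations every $S$-silent point has support $S$.

We claim that there is $\eta>0$ such that, for small perturbations, distinct $S$-silent points are at least $\eta$ apart. Otherwise, along some sequence $(\varepsilon,\tilde F)\to(0,F)$, pairs of distinct $S$-silent points converge to the same trap $(\mu^*,h^*)$ of $F$. Both orbits converge to $h^*$ uniformly on bounded intervals of $s$.

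Let $(\nu,y_t)$ be the difference of the two orbits, divided by its initial length. Then $\nu\in T_S$ and

$$y_{t+1}=y_t+\varepsilon\big[(A+o(1))y_t+(B+o(1))\nu\big].$$

A subsequence converges to a nonzero pair $(\nu,y(\cdot))$ with $\dot y=Ay+B\nu$. Both orbits lie in $H_S$, so $y(s)\in N$ for all $s$. This contradicts Assumption B(b) and proves the claim.

Finiteness follows from the claim. The successor of an $S$-silent point is $S$-silent and lies within $O(\varepsilon)$ of it. The two points therefore coincide, so $\tilde F(\mu,h)=0$. ■

### 8.3 Traps repel

Consider a trap $(\mu^*,h^*)$ of $\tilde F$ with support $S$. Let $p$ be the signal distribution at $h^*$ common to the states in $S$. In this subsection $A$ and $B$ denote the derivatives of $\tilde F$ at this trap. Near the trap, use the coordinates $z=(\nu,y,\omega)$, where

$$\nu=\mu(\cdot\,|S)-\mu^*\in T_S,\qquad y=h-h^*,\qquad\omega_\theta=\mu(\theta)/\mu(S)\quad(\theta\notin S).$$

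When the next signal is $x$, the map from $(\mu_t,h_t)$ to $(\mu_{t+1},h_{t+1})$ has derivative $M_x$ at the trap, given by

$$\begin{aligned}y'&=y+\varepsilon\Big(Ay+B\nu+\sum_{\theta\notin S}\omega_\theta B(e_\theta-\mu^*)\Big),\\ \nu'&=\nu+C_xy',\\ \omega'_\theta&=\omega_\theta\,q_\theta(x|h^*)/p(x).\end{aligned} \tag{8.3}$$

Here $C_x:\mathbb R^k\to T_S$ is obtained by differentiating Bayes' rule:

$$(C_xy)_\theta=\frac{\mu^*(\theta)}{p(x)}\Big[\nabla q_\theta(x|h^*)-\sum_{\sigma\in S}\mu^*(\sigma)\nabla q_\sigma(x|h^*)\Big]\cdot y .$$

Note that $\sum_xp(x)C_x=0$ and $\bigcap_x\ker C_x=N$. Each $M_x$ is invertible for small $\varepsilon$.

**Lemma 3.** *For small perturbations, at every trap of $\tilde F$ there is $n$ such that*

$$\mathbb E\log|M_{x_n}\cdots M_{x_1}z|\ge1\qquad\text{for all unit vectors }z,$$

*where the $x_i$ are independent with distribution $p$.*

*Proof.* If the lemma fails, it fails along a sequence $(\varepsilon,\tilde F)\to(0,F)$ and a sequence of traps. By Lemma 2, we may assume that these traps have a common support $S$ and converge to a trap of $F$ with support $S$. Then $A$, $B$, $C_x$ and $p$ converge to their values at that trap. We verify the hypothesis of Lemma 1 far enough along the sequence, which gives a contradiction.

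*Step 1: nonzero vectors with $\omega=0$ grow.* The subspace $E=\{\omega=0\}=T_S\times\mathbb R^k$ is invariant. Let $K\ge2$ be its dimension.

Fix a signal $x_0$. Let $U=(T_S)^{X\setminus\{x_0\}}$ and $Cy=(C_xy)_{x\ne x_0}\in U$, so that $\ker C=N$. For $x\ne x_0$, let $P_x:U\to T_S$ be the coordinate projection, and put

$$P_{x_0}=-\frac1{p(x_0)}\sum_{x\ne x_0}p(x)P_x .$$

Then $C_x=P_xC$, $\sum_xp(x)P_x=0$ and $\bigcap_x\ker P_x=\{0\}$.

On $E$, define $\mathcal A(\nu,y)=(0,Ay+B\nu)$ and $\mathcal C(\nu,y)=Cy$. With $\tau=\varepsilon^{2/3}$, associate with $z\in E$ the vector $Y(z)=(Y_0,\dots,Y_{K-1})\in U^K$, where

$$Y_j=\tau^{j/2}\,\mathcal C\mathcal A^jz .$$

At the limit trap, suppose that $\mathcal C\mathcal A^jz=0$ for all $j<K$. The Cayley–Hamilton theorem then gives $\mathcal Ce^{s\mathcal A}z=0$ for all $s$, so $z=0$ by Assumption B(b). Injectivity is an open condition, so $z\mapsto Y(z)$ is injective far enough along the sequence.

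On $E$, the map $M_x$ consists of two moves. The first is the stock move $I+\varepsilon\mathcal A$. For $j<K-1$ it adds $\varepsilon\tau^{-1/2}Y_{j+1}=\tau Y_{j+1}$ to $Y_j$. By Cayley–Hamilton, $\mathcal A^K=\sum_{i<K}\chi_i\mathcal A^i$ with bounded coefficients $\chi_i$. So this move adds

$$\tau\sum_{i<K}\chi_i\,\tau^{(K-i)/2}\,Y_i$$

to $Y_{K-1}$. The second is the belief move $(\nu,y)\mapsto(\nu+C_xy,y)$. It leaves $Y_0$ unchanged, and adds $\tau^{j/2}CA^{j-1}BP_xY_0$ to $Y_j$ for $j\ge1$.

These formulas define linear maps $\tilde Q$ and $\tilde R_x$ on all of $U^K$ such that

$$Y(M_xz)=(I+\sqrt\tau\,\tilde R_x)(I+\tau\tilde Q)\,Y(z),\qquad\sum_xp(x)\tilde R_x=0.$$

Along the sequence they converge to

$$QY=(Y_1,\dots,Y_{K-1},0),\qquad R_xY=(0,\ CBP_xY_0,\ 0,\dots,0),$$

where $C$, $B$ and $P_x$ take their limiting values. Clearly $Q$ is nilpotent and $R_x^2=0$.

If $QY=0$, then $Y_j=0$ for $j\ge1$. By Assumption B(c), $CB$ is injective on $T_S$. So if also $R_xY=0$ for all $x$, then $Y_0=0$. Proposition 2 therefore applies. Iterating (6.1) gives, for each nonzero $z\in E$,

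$$\mathbb E\log|M_{x_n}\cdots M_{x_1}z|\ge n\lambda\tau-O(1)\qquad\text{as }n\to\infty .$$

Thus every invariant subspace that meets $E\setminus\{0\}$ has a positive top exponent.

*Step 2: every nonzero invariant subspace meets $E\setminus\{0\}$.* By Assumption B(a) and B(d), far enough along the sequence the distributions $q_\theta(\cdot|h^*)$, $\theta\notin S$, differ from each other and from $p$. Likewise $B(e_\theta-\mu^*)\ne0$ for $\theta\notin S$.

Suppose that $L\ne\{0\}$ is invariant and $L\cap E=\{0\}$. The projection onto $\omega$ is injective on $L$, and by (8.3) the $M_x$ act on $\omega$ by diagonal matrices. So $L$ contains a common eigenvector $(\nu,y,\omega)$ of the $M_x$. Because the distributions outside $S$ are distinct, $\omega$ has exactly one nonzero coordinate $\theta$. The eigenvalue of $M_x$ is then $\xi(x)=q_\theta(x|h^*)/p(x)$, which is not constant in $x$.

Now $y'=\xi(x)y$, while by (8.3) $y'$ does not depend on $x$. Hence $y=y'=0$. It follows that $\nu=\nu'=\xi(x)\nu$, so $\nu=0$. The first line of (8.3) then gives $B(e_\theta-\mu^*)=0$, a contradiction.

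Steps 1 and 2 verify the hypothesis of Lemma 1. ■

### 8.4 Proof of Theorem 2

Part (i) follows from Lemma 2. For part (ii), fix the true state $\theta$. All probability statements refer to $\mathbb P_\theta$.

*Step 1: incomplete learning requires convergence to a trap.* Each ratio $\mu_t(\sigma)/\mu_t(\theta)$ is a nonnegative martingale. Hence $\mu_t$ converges a.s. to some $\mu_\infty$ whose support $S$ contains $\theta$. Consider the event that $|S|\ge2$.

For $\sigma\in S$ the ratio has a positive limit, so $q_\sigma(x_t|h_t)/q_\theta(x_t|h_t)\to1$. Every signal has conditional probability bounded away from zero. The conditional Borel–Cantelli lemma therefore gives $q_\sigma(x|h_t)/q_\theta(x|h_t)\to1$ for every $x$, a.s. on this event. Thus every accumulation point of $h_t$ lies in $H_S$.

If $h$ is an accumulation point, so is $h+\varepsilon\tilde F(\mu_\infty,h)$. Hence $(\mu_\infty,h)$ is $S$-silent, and by Lemma 2 it is one of finitely many traps. Since $\tilde F$ vanishes at all accumulation points, $h_{t+1}-h_t\to0$. It follows that $(\mu_t,h_t)$ converges to a single trap, whose support contains $\theta$.

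*Step 2: convergence to such a trap has probability zero.* For a given signal, the Bayesian update is an injective map of $\Delta\times H$. So is the stock update, when $\varepsilon$ is small. Both maps fix every trap. A path that does not start at a trap therefore never reaches one.

Fix a trap whose support contains $\theta$. Let $z_t$ denote the local coordinates of $(\mu_t,h_t)$, and take $n$ from Lemma 3. For each of the finitely many strings of $n$ signals,

$$z_{t+n}=M_{x_{t+n}}\cdots M_{x_{t+1}}z_t+o(|z_t|)\qquad\text{as }z_t\to0 .$$

The matrices are invertible, and the conditional probability of each string tends to its probability under independent draws from $p$. Hence there is a bounded punctured neighbourhood $O$ of the trap with the following property. Whenever the process is in $O$ at date $t$, the increment $\log|z_{t+n}|-\log|z_t|$ is bounded in absolute value by a constant and has conditional mean at least $\frac12$.

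Consider these increments at the dates $t=n,2n,\dots$, setting them to zero when the process is outside $O$. By the strong law for bounded martingale differences, almost every path that eventually remains in $O$ has $\log|z_{jn}|\to+\infty$. This is impossible because $O$ is bounded. So convergence to the trap has probability zero, and $\mu_t\to e_\theta$ a.s.

*Step 3: the rate.* For $\sigma\ne\theta$, let

$$\psi_\sigma(h)=\sum_xq_\theta(x|h)\log\frac{q_\theta(x|h)}{q_\sigma(x|h)} .$$

This function is nonnegative and vanishes exactly on $H_{\{\theta,\sigma\}}$. By Assumption B(a), no solution of $\dot h=F(e_\theta,h)$ stays in that set. By compactness there are $T,\rho>0$, which we can take to be the same for all $\theta\neq\sigma$, such that every solution satisfies

$$\frac1T\int_0^T\psi_\sigma(h(s))\,ds\ge3\rho .$$

For small perturbations, once $\mu_t$ remains close enough to $e_\theta$, the average of $\psi_\sigma(h_t)$ over every block of $\lceil T/\varepsilon\rceil$ periods is thus at least $2\rho$. Therefore

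$$\liminf_{t\to\infty}\frac1t\sum_{j=1}^t\psi_\sigma(h_j)\ge2\rho\qquad\text{a.s.}$$

As in BMM, $\log[\mu_t(\theta)/\mu_t(\sigma)]-\sum_{j\le t}\psi_\sigma(h_j)$ is a martingale with bounded increments, and so is $o(t)$ a.s. Hence $\mu_t(\sigma)=O(e^{-\rho t})$. Summing over $\sigma\ne\theta$ completes the proof. ■

## 9 Appendix C: Proof of Proposition 1

**Choice of $a$.** Fix a signal $x_0$. For each graph without cycles on the vertex set $\Theta$, consider the map that sends $h$ to the differences $q_\theta(x|h)-q_\sigma(x|h)$, over all edges $\{\theta,\sigma\}$ and all $x\ne x_0$. Varying $a$ shifts these differences by independent constants. By Sard's theorem, for almost every $a$, zero is a regular value of all these maps.

Fix such a small $a$ and absorb it in $q$. Each set $H_S^\circ=H_S\cap\operatorname{int}H$ is then empty or a manifold of dimension $k-(|S|-1)(|X|-1)$. Consequently

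$$Z_S=\{(\mu,h):\ \operatorname{supp}\mu=S,\ h\in H_S^\circ\}$$

is empty or a manifold of dimension at most $k$.

Adding $\phi$ to $g$ changes $w_\theta$ by a term that does not depend on $d$. It therefore leaves $d^*$ unchanged and turns $F^*$ into $F^*+\phi$. The map $F^*$ is smooth. For small $\phi$, all zeros of $F^*+\phi$ have $h\in\operatorname{int}H$, because $g+\phi$ takes interior values.

Let $\mathcal P$ be the space of polynomial maps $\phi$. For a manifold $Z\subset\Delta\times H$, put

$$\hat Z=\{(\mu,h,\phi)\in Z\times\mathcal P:\ F^*(\mu,h)+\phi(h)=0\}.$$

This is a bundle of affine spaces over $Z$, of dimension $\dim\mathcal P+\dim Z-k$. If $\dim Z<k$, its projection to $\mathcal P$ is Lebesgue-null. If $\dim Z=k$, the projection of each of its null subsets is Lebesgue-null. To obtain parts (b)–(d) of Assumption B, it is thus enough to show that they fail only on a null subset of each $\hat Z_S$.

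**Part (c).** Differentiating the first-order condition for $d^*$ gives, for every $\nu\in\mathbb R^\Theta$ whose coordinates sum to zero,

$$B\nu=\Sigma\,\Gamma(\nu),\qquad\Gamma(\nu)=\sum_\theta\nu_\theta\nabla v_\theta(h),$$

where

$$\Sigma=\frac\delta{1-\delta}\,\partial_dg\,\Big(-\sum_\theta\mu(\theta)\,\partial^2_dw_\theta\Big)^{-1}(\partial_dg)^\top .$$

The matrix $\Sigma$ is positive definite because $\partial_dg$ has rank $k$.

Let $(\mu,h)\in Z_S$, fix $\theta_0\in S$, and let $\nu\in T_S$ be nonzero. Since $h\in H_S$, the terms involving $\nabla_hr$ cancel, and

$$\Gamma(\nu)=\sum_{\theta\in S\setminus\{\theta_0\}}\ \sum_{x\ne x_0}\nu_\theta\,\big[r(x,h)-r(x_0,h)\big]\,\nabla\big[q_\theta(x|h)-q_{\theta_0}(x|h)\big].$$

The gradients in this sum are linearly independent and orthogonal to $N$, and not all coefficients vanish. So $\Gamma(\nu)$ is nonzero and orthogonal to $N$. Since $\Gamma(\nu)\cdot B\nu>0$, we have $B\nu\notin N$. Thus (c) holds everywhere on $Z_S$.

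**Part (d).** By the choice of $a$, the points of $H_S^\circ$ at which two states outside $S$ have the same signal distribution form a null subset of $H_S^\circ$. Next, $B(e_\theta-\mu)=0$ means that

$$\sum_{\sigma\in S}\mu(\sigma)\nabla v_\sigma(h)=\nabla v_\theta(h).$$

As $\Gamma$ is injective on $T_S$, this holds for at most one $\mu$ at each $h\in H_S^\circ$. By Fubini's theorem, (d) fails only on a null subset of $Z_S$, and hence of $\hat Z_S$.

**Part (b).** On the fibre of $\hat Z_S$ over $(\mu,h)$, both $B$ and $N$ are fixed, while $A=\partial_hF^*+\partial\phi(h)$ ranges affinely over all $k\times k$ matrices. As in the proof of Lemma 3, part (b) is equivalent to injectivity of $z\mapsto(\mathcal C\mathcal A^jz)_{j<K}$. It therefore fails exactly on the zero set of a polynomial in $A$. That set is null if (b) holds for a single $A$.

By (c), $N\ne\mathbb R^k$, so we can choose a basis $u_1,\dots,u_k$ of vectors outside $N$. Let $A$ have these eigenvectors, with distinct eigenvalues $\lambda_i$ close to $-1$. Every solution of $\dot y=Ay+B\nu$ has the form

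$$y(s)=-A^{-1}B\nu+\sum_i\kappa_ie^{\lambda_is}u_i .$$

If it stays in $N$, then each $\kappa_i=0$ and $A^{-1}B\nu\in N$. For $A$ close enough to $-I$, part (c) then forces $\nu=0$. Thus (b) fails only on a null subset of each fibre, and hence of $\hat Z_S$.

**Part (a).** Consider first a constant solution in $H_S$ with $\operatorname{supp}\mu=S'\subsetneq S$. The pairs $(\mu,h)$ with support $S'$ and $h\in H_S^\circ$ form a manifold of dimension less than $k$. So for almost every $\phi$, none of them is a zero of $F^*+\phi$.

Consider next a nonconstant solution in $H_S$. Take distinct $\theta,\sigma\in S$ and $x\ne x_0$, and put $\psi=q_\theta(x|\cdot)-q_\sigma(x|\cdot)$. At the initial point we have $F^*+\phi\ne0$ and $\nabla\psi\ne0$, and all time derivatives of $\psi(h(s))$ vanish.

Let $J=|\Theta|+k$. On the open set of triples $(\mu,h,\phi)$ where $F^*+\phi\ne0$ and $\nabla\psi\ne0$, consider the map to the first $J$ time derivatives of $\psi(h(s))$ at $s=0$. We show that it is a submersion in $\phi$. At a given triple, put $u=F^*(\mu,h)+\phi(h)$. For $1\le j\le J$, perturb $\phi$ in the direction of the polynomial

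$$h'\mapsto\big(u\cdot(h'-h)\big)^{j-1}\,\nabla\psi(h).$$

This leaves the first $j-1$ time derivatives unchanged. It changes the $j$-th at the rate $(j-1)!\,|u|^{2(j-1)}|\nabla\psi(h)|^2>0$. The resulting Jacobian is triangular and nonsingular.

The zero set of the map therefore has codimension $J$, which exceeds $\dim(\Delta\times H)=J-1$. Its projection to $\mathcal P$ is null. Taking the union of the finitely many null sets found above completes the proof. ■
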